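# Online Kullback–Leibler Control on Arbitrary State Spaces: Sharp Regret Bounds Uniform in the Passive Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent steers a Markov chain, paying an arbitrarily varying state cost plus the Kullback–Leibler (KL) divergence of its transitions from given passive dynamics. For finite, irreducible, ergodic passive dynamics, Guan, Raginsky and Willett obtained regret $O(T^{3/4+\epsilon})$ against $\rho$-contractive stationary policies, and Neu and Gómez obtained $O(\log^2T)$. We prove that, on every standard Borel state space and for all passive dynamics, one strategy has regret at most
$$\frac{1+\rho}{4(1-\rho)}\log T+e^{CB},\qquad B=\frac{1+K}{1-\rho},$$
against every $\rho$-contractive policy whose control cost is bounded by $K$. Here $C$ is universal, and the strategy does not depend on $\rho$, $K$ or $T$. The coefficient of $\log T$ is optimal. We also determine the worst-case regret at every horizon: for $\rho\ge1/2$ and $K\ge1$, it has order $\min\{T,\ B\sqrt T,\ (1-\rho)^{-1}\log T+e^{\Theta(B)}\}$.

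## I. Introduction

In an online Markov decision process (MDP) [4], [5], the dynamics are known but the costs change arbitrarily. Performance is measured by the regret relative to a stationary policy chosen in hindsight. Guan, Raginsky and Willett [1] posed this problem for Todorov's linearly solvable MDPs [3], in which the agent chooses transition probabilities directly and pays a KL control cost. This paper asks how large the regret can be when the state space and the passive dynamics are unrestricted.

### A. Brief problem statement and a motivating example

Let $P^*$ be a Markov kernel on a state space $\mathsf X$, called the passive dynamics. An agent that uses the kernel $P$ in state $x$ at time $t$ pays
$$f_t(x)+D_P(x),\qquad D_P(x)\triangleq D\big(P(x,\cdot)\,\|\,P^*(x,\cdot)\big).$$
The function $f_t:\mathsf X\to[0,1]$ is disclosed afterwards.

Consider the tracking example of [1], where $P^*$ is a random walk on a graph with occasional returns to a home vertex. The constants in [1] involve the smallest entry of a strictly positive power of $P^*$, which can be exponentially small in the diameter. A tracker that regularly returns home, however, mixes equally fast on every graph. One would like the regret against such a tracker to be independent of the size of the terrain, and to remain small when the terrain is infinite or continuous.

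### B. Contributions and comparison with relevant literature

Theorem 1 of [1] gives regret $O(T^{3/4+\epsilon})$ when $\mathsf X$ is finite and $P^*$ is irreducible, aperiodic and has Dobrushin coefficient below one. The extension to general state spaces is left open there. The best later bound we know is due to Neu and Gómez [2]. Under the same assumptions, they show that following the leader has regret $O(\log^2T)$, with a coefficient cubic in the worst mixing time of any optimal policy. They also anticipate that $O(\log T)$ is attainable. Our results go beyond that rate in three ways.

1. The state space may be any standard Borel space, and $P^*$ need not be irreducible. The proof does not use a solution of the average-cost optimality equation, on which the strategies of [1], [2] are built.
2. The coefficient of $\log T$ depends only on the comparison policy, however slowly the passive dynamics or the optimal policies mix. We find its exact worst-case value.
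3. We give upper and lower bounds at every horizon. They show that an exponential additive term is unavoidable, and that a square-root regime precedes the logarithmic one.

The sharp bound is proved by minimax duality, so its strategy is not claimed to be computationally efficient. Remark 3 gives an explicit strategy with dimension-free logarithmic regret and a larger constant.

Minimax analyses of online MDPs with general costs appear in [6], [7], and logarithmic regret for KL-regularized learning with a fixed reward appears in [8]. Several of our tools are borrowed:

- The convex formulation in terms of stationary flows is from [2].
- The reduction to a Bayesian problem follows [9], [10], with a comparator-dependent target as in [11]. Charging regret to a convex potential of the posterior follows [12], [13].
- The square-root bound uses the regularized leader method [19] and the fact that uniform mixing implies minorization [16].
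- The lower bounds repeat costs in blocks, as is done for delayed prediction [14] and limited switching [15].

The main new ingredients are Propositions 2 and 4. The first replaces any comparison policy by a uniformly regular one. The second moves the state distribution to its new target in one step, at second-order expected cost.

### C. Organization of the paper

Section II states the results, and Section III collects facts about stationary policies. Sections IV and V construct and analyze the strategy. Section VI determines the minimax regret, and Section VII lists open questions. The propositions and lemmas are proved in the Appendix.

### D. Notation

The space $\mathsf X$ is standard Borel, and $\mathcal F$ is the set of measurable functions $\mathsf X\to[0,1]$. We write $\mu g=\int g\,d\mu$ and $\|g\|_s=\sup g-\inf g$. The total variation norm is $\|\mu\|_1=|\mu|(\mathsf X)$. The squared Hellinger distance is $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and it is at most $D(\mu\|\nu)$.

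The Dobrushin coefficient of a kernel is $\alpha(P)=\frac12\sup_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_1$. We call $P$ *$\rho$-contractive* if $\alpha(P)\le\rho$. If $\alpha(P)<1$, then $P$ has a unique invariant law $\pi_P$. We use the contraction inequalities
$$\|Pg\|_s\le\alpha(P)\|g\|_s,\qquad d(\mu P,\nu P)\le\alpha(P)\,d(\mu,\nu),\tag{1}$$
where $d$ is total variation, $H^2$, or the $\chi^2$ divergence [17].

The letters $c,C$ denote positive universal constants that may change from line to line.

## II. Problem formulation and the main results

### A. The model

The walk starts at a fixed state $X_1=x_1$. In round $t$, the agent chooses a kernel $P_t$, pays $f_t(X_t)+D_{P_t}(X_t)$, moves to $X_{t+1}\sim P_t(X_t,\cdot)$, and then observes $f_t\in\mathcal F$. As in [1], the environment is oblivious: the cost sequence does not depend on the trajectory.

### B. Strategies and regret

A strategy specifies each $P_t$ as a function of $f_1,\dots,f_{t-1}$. Let $C_T$ be its total cost over $T$ rounds. Its regret against a stationary policy $G$ is
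$$R_T(G)=C_T-\sum_{t=1}^T\delta_{x_1}G^{t-1}(f_t+D_G).$$
We call $G$ *admissible* if $\alpha(G)<1$ and $D_G$ is bounded, and then set
$$B(G)=\frac{1+\|D_G\|_\infty}{1-\alpha(G)}.$$

If $\alpha(P)<1$, the asymptotic variance of a bounded function $g$ is
$$\sigma_P^2(g)=\operatorname{Var}_{\pi_P}(g)+2\sum_{k\ge1}\operatorname{Cov}_{\pi_P}(g,P^kg).$$
This is a nonnegative quadratic form in $g$. Put $v(P)=\sup_{f\in\mathcal F}\sigma_P^2(f)$. Since $|\operatorname{Cov}(g,g')|\le\frac14\|g\|_s\|g'\|_s$, every $\rho$-contractive $P$ satisfies
$$\sigma_P^2(g)\le c_\rho\|g\|_s^2,\qquad c_\rho\triangleq\frac{1+\rho}{4(1-\rho)}.\tag{2}$$

### C. The main results

**Theorem 1.** *For every $\mathsf X$, $P^*$ and $x_1$, there is a strategy such that, for all $T\ge1$, all $f_1,\dots,f_T\in\mathcal F$ and all admissible $G$,*
$$\mathbb ER_T(G)\le v(G)\log T+e^{CB(G)}.\tag{3}$$
*If $G$ is $\rho$-contractive, then $v(G)\le c_\rho$.*

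**Remark 1.** Let $\mathsf X$ be finite, and let $p^*$ be the least positive entry of $P^*$. As in Step 1 of the proof in [1], take comparison policies with finite control cost in every state. Then $D_G\le\log(1/p^*)$, so the regret against all such $\rho$-contractive policies is at most
$$c_\rho\log T+(e/p^*)^{C/(1-\rho)}.$$
Under the assumptions of [1], the steady-state optimal policies have uniformly bounded $B(G)$ [1, Props. 2, 4, 5]. Theorem 1 therefore also gives $O(\log T)$ regret against the best steady-state cost of any unichain policy.

**Remark 2.** The condition $\alpha(P^*)<1$ assumed in [1] holds automatically whenever an admissible policy exists (Proposition 2). The value of $\alpha(P^*)$ does not appear in (3).

To state the lower bounds, define the minimax regret
$$V_T(\rho,K)=\sup_{\mathsf X,P^*,x_1}\ \inf_{\text{strategies}}\ \sup_{G,\,f_1,\dots,f_T}\mathbb ER_T(G).$$
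Here $G$ ranges over the $\rho$-contractive kernels with $D_G\le K$, and instances with no such kernel are omitted.

**Theorem 2.** *Let $\rho\in[0,1)$ and $K\ge1$. Put $\tau=1/(1-\rho)$ and $B=(1+K)\tau$.*

*(a) As $T\to\infty$, $\ V_T(\rho,K)=c_\rho\log T+O_{\rho,K}(\log\log T)$.*

*(b) If $\rho\ge1/2$, then for every $T\ge1$,*
$$c\min\{T,\,B\sqrt T,\,\tau\log T+e^{cB}\}-C\ \le\ V_T(\rho,K)\ \le\ C\min\{T,\,B\sqrt T,\,\tau\log T+e^{CB}\}.$$

The lower bounds use finite chains that satisfy all the assumptions of [1].

## III. Preliminaries

### A. Linearly solvable MDPs

For bounded $h$, the twisted kernel is $\check P_h(x,dy)=e^{-h(y)}P^*(x,dy)/P^*e^{-h}(x)$. Expanding the logarithm gives, for every kernel $P$,
$$D_P(x)+Ph(x)=-\log P^*e^{-h}(x)+D\big(P(x,\cdot)\|\check P_h(x,\cdot)\big).\tag{4}$$

Write $\bar J_f(P)=\pi_P(f+D_P)$ for the steady-state cost, and $\hat f_T=T^{-1}\sum_{t\le T}f_t$. By (1), every admissible $G$ satisfies
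$$\Big|\sum_{t=1}^T\delta_{x_1}G^{t-1}(f_t+D_G)-T\bar J_{\hat f_T}(G)\Big|\le B(G).\tag{5}$$

### B. Some properties of policies with bounded densities

Suppose that $L\ge2$ and $\alpha(P^*)\le1-1/L$. Let
$$\mathcal U_L=\{P:\ L^{-1}P^*(x,\cdot)\le P(x,\cdot)\le LP^*(x,\cdot)\text{ for all }x\}.$$
Every $P\in\mathcal U_L$ has $\alpha(P)\le1-L^{-2}$ and $D_P\le\log L$.

The *flow* of a kernel $P$ with invariant law $\pi$ is the measure $q=\pi\otimes P$ on $\mathsf X^2$. Primes and indices are shared by $P$, $\pi$ and $q$. Define
$$I(q)=\pi D_P,\qquad \mathcal D(q'\|q)=\int D\big(P'(x,\cdot)\|P(x,\cdot)\big)\,\pi'(dx).$$

The flows of $\mathcal U_L$ form a convex set. Indeed, a finite mixture $q=\sum_iw_iq_i$ has marginal $\pi=\sum_iw_i\pi_i$ and kernel $P(x,\cdot)=\sum_iw_i\frac{d\pi_i}{d\pi}(x)P_i(x,\cdot)$, where we choose densities for which the weights sum to one everywhere. Expanding the logarithms gives
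$$\sum_iw_iI(q_i)-I(q)=\sum_iw_i\mathcal D(q_i\|q).\tag{6}$$

**Proposition 1 (Continuity).** *For $P,P'\in\mathcal U_L$ and $\|g\|_\infty\le2$:*

*(a) $\|q'-q\|_1^2+H^2(\pi',\pi)\le L^C\mathcal D(q'\|q)$;*

*(b) $|I(q')-I(q)|\le L^C\|q'-q\|_1$;*

*(c) $|\sigma_{P'}^2(g)-\sigma_P^2(g)|\le L^C\|q'-q\|_1^{1/2}$.*

*Part (c) holds for any two $(1-L^{-2})$-contractive kernels.*

The next result shows that it suffices to compete with the classes $\mathcal U_L$.

**Proposition 2 (Domination).** *Let $G$ be admissible and $L=e^{5B(G)}$. Then $\alpha(P^*)\le1-1/L$. For every $f\in\mathcal F$, there is $Q\in\mathcal U_L$ with $D_Q\le B(G)$ and $\bar J_f(Q)\le\bar J_f(G)$ such that, for all $T\ge1$,*
$$T\bar J_f(Q)+v(Q)\log T\le T\bar J_f(G)+v(G)\log T+L^C.$$

The asymptotic variance enters through the following inequality.

**Proposition 3 (Sensitivity).** *For $P,P'\in\mathcal U_L$, $\|g\|_\infty\le2$ and $a>0$,*
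$$(\pi-\pi')g\le(a+1)\mathcal D(q'\|q)+\frac{\sigma_P^2(g)}{2a}+\frac{L^C}{a^2}.$$

Finally, the agent can change its state distribution without waiting for the chain to mix.

**Proposition 4 (Steering).** *Let $q=\sum_iw_iq_i$ be a finite mixture of flows of $\mathcal U_L$ with positive weights, and let $\delta=\sum_iw_i\mathcal D(q_i\|q)$. There are kernels $P_i^\sharp\in\mathcal U_{2L}$ such that*
$$\sum_iw_i\|\pi P_i^\sharp-\pi_i\|_1\le L^C\delta,\qquad \sum_iw_i\,\pi D_{P_i^\sharp}\le I(q)+L^C\delta.$$
*If the mixture has a single term, then $P_1^\sharp=P$.*

## IV. The proposed strategy

A *scenario* is a tuple $(T,f_1,\dots,f_T,G)$ with $G$ admissible. The strategy of Theorem 1 is obtained from Bayesian strategies through the following lemma.

**Lemma 1 (Duality).** *Fix the constant $C$ in (3). Suppose that, for every finitely supported prior on scenarios, some strategy with $P_t\le2tP^*$ satisfies (3) on average over the prior. Then a single strategy satisfies (3) in every scenario.*

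Fix such a prior. In this section and the next, $\mathbb E$ includes the average over it. Set $f_t=0$ for $t>T$. Let $\mathcal H_t$ be the $\sigma$-field that records $f_1,\dots,f_t$, whether $T\le t$, and, if so, the whole scenario. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

Let $\varepsilon\in(0,1/3]$ be a universal constant, to be fixed in Step 4 below. Define
$$L_t=t^\varepsilon,\qquad S=\big\lceil e^{5B(G)/\varepsilon}\big\rceil,$$
and let $t_0$ be the least value of $S$ under the prior. The agent starts to compete with $G$ at time $S$.

If $T\ge S$, let $Q$ be given by Proposition 2 for $G$ and $\hat f_T$. Otherwise, let $Q=P^*$. The *target* at time $t$ is
$$Q_t=P^*\quad(t<S),\qquad Q_t=Q\quad(t\ge S).$$
For $t\ge t_0$, we have $L_t\ge e^5$, $\alpha(P^*)\le1-1/L_t$ and $Q_t\in\mathcal U_{L_t}$. Let $q_t^\circ$ be the flow of $Q_t$, and form its posterior means
$$q_t=\mathbb E_{t-1}q_t^\circ,\qquad q_t^+=\mathbb E_tq_t^\circ.$$
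The marginals of these three flows are $\pi_t^\circ$, $\pi_t$ and $\pi_t^+$. The Bayesian strategy is as follows.

> In rounds $1,\dots,t_0$, use $P^*$.
>
> For $t\ge t_0$, on each atom of $\mathcal H_{t-1}$, apply Proposition 4 to the mixture $q_t=\mathbb E_{t-1}q_t^+$. Let $P_{t+1}$ be the steering kernel of the realized atom of $\mathcal H_t$.

On $\{T>t\}$, the kernel $P_{t+1}$ depends only on $f_1,\dots,f_t$, so this is a valid strategy. On histories of probability zero it uses $P^*$. The kernels defined after time $T$ serve only in the analysis. The bound $P_t\le2tP^*$ holds throughout.

**Remark 3 (An explicit strategy).** Suppose that a bound $B\ge B(G)$ is known, and put $L=e^{5B}$. Take $P_1=P^*$, and let $P_{t+1}$ minimize $\bar J_{\hat f_t}$ over $\mathcal U_L$ to within $t^{-2}$. For finite $\mathsf X$, this is a convex program in the flow.

Let $d_t$ be the total variation distance between the flows of $P_t$ and $P_{t+1}$. Compare each flow with their midpoint. By (6) and Proposition 1(a), $L^{-C}d_t^2\le d_t/t+Ct^{-2}$, so $d_t\le L^C/t$. Telescoping gives
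$$\sum_{t\le T}\bar J_{f_t}(P_{t+1})\le T\inf_{\mathcal U_L}\bar J_{\hat f_T}+\sum_{t\le T}t^{-1}.$$
By (1), the distances between the law of $X_t$ and $\pi_{P_t}$ sum to at most $L^2(2+\sum_td_t)$. Propositions 1(b) and 2 and (5) now give regret at most $e^{CB}(1+\log T)$.

## V. Proof of Theorem 1

### A. The main idea

The agent keeps the law of $X_{t+1}$ close to $\pi_t$. It loses on state costs when the posterior moves. It gains on control costs while the posterior is uncertain, because $I$ is convex. By (6), these two effects are measured by
$$\delta_t=\mathbb E\mathcal D(q_t^+\|q_t)=\mathbb E[I(q_t^+)-I(q_t)],\qquad \Gamma_t=\mathbb E\mathcal D(q_t^\circ\|q_t)=\mathbb E[I(q_t^\circ)-I(q_t)].$$
Uncertainty that is resolved at time $t$ has already saved about $t\delta_t$ in control cost. Proposition 3 with $a\approx t$ shows that the loss exceeds this saving by about $v(G)/t$ at most.

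### B. Preliminary lemmas

Fix an integer $N$ that exceeds all values of $T$ and $S$ by at least two. Unmarked sums in this section run over $t_0\le t\le N$. Let $p_t=\Pr\{S=t+1\}$, and collect the error terms in
$$\eta_t=L_t^C\big(\delta_t+p_t+t^{-1/2}\Gamma_t+t^{-7/6}\big).$$
The exponent $C$ will be increased finitely many times, and it never depends on $\varepsilon$.

**Lemma 2 (Posterior increments).** *For $t\ge t_0$, both $\mathbb E\|q_{t+1}^\circ-q_t^\circ\|_1$ and $\mathbb E\|q_{t+1}-q_t^+\|_1$ are at most $2p_t$. Moreover,*
$$\delta_t\le\Gamma_t-\Gamma_{t+1}+L_t^Cp_t.$$

**Lemma 3 (Tracking).** *Let $\mu_t$ be the law of $X_t$ given the scenario. Then*
$$\sum L_t\,\mathbb E\|\mu_{t+1}-\pi_t\|_1\le8t_0+\sum\eta_t.$$

### C. Details

**Step 1: Passing to the posterior means.** The first $t_0$ rounds cost at most $t_0$. In round $t+1>t_0$, the cost is at most $1+\log(2L_t)\le L_t$. By Lemma 3,
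$$\mathbb EC_T\le9t_0+\sum\eta_t+\mathbb E\sum_{t_0\le t<T}\pi_t(f_{t+1}+D_{P_{t+1}}).$$
Put
$$Y_t=\pi_t(f_{t+1}+D_{P_{t+1}})-\bar J_{f_{t+1}}(Q_t).$$
For $t>T$, the scenario is known at time $t-1$, so $Y_t=0$. If $T\ge t_0$, then $Y_T\ge-B(G)\ge-S$. We may therefore extend the sum of the $Y_t$ up to $N$ at a cost of $S$. Also,
$$\sum_{t_0\le t<T}\bar J_{f_{t+1}}(Q_t)\le S+T\bar J_{\hat f_T}(Q).$$
Proposition 4 gives $\mathbb EY_t\le\mathbb E(\pi_t-\pi_t^\circ)f_{t+1}-\Gamma_t+\eta_t$. Since $t_0\le S$, we obtain
$$\mathbb EC_T\le\mathbb E\big[T\bar J_{\hat f_T}(Q)+11S\big]+\sum\big[\mathbb E(\pi_t-\pi_t^\circ)f_{t+1}-\Gamma_t+\eta_t\big].\tag{7}$$

**Step 2: Isolating the unpredictable part of the costs.** Define
$$\xi_t=f_t-\mathbb E_{t-1}f_t,\qquad \xi_t'=\mathbb E_tf_{t+1}-\mathbb E_{t-1}f_{t+1}.$$
Both have sup norm at most one, and
$$f_{t+1}=\mathbb E_{t-1}f_{t+1}+\xi_t'+\xi_{t+1}.\tag{8}$$
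Integrate (8) against $\pi_t-\pi_t^\circ$ and take expectations. The first term contributes zero, and the second contributes $\mathbb E(\pi_t-\pi_t^+)\xi_t'$. For the third, $\mathbb E_t\xi_{t+1}=0$ and Lemma 2 give
$$\mathbb E(\pi_t-\pi_t^\circ)\xi_{t+1}=-\mathbb E\pi_t^\circ\xi_{t+1}\le\mathbb E(\pi_{t+1}-\pi_{t+1}^+)\xi_{t+1}+2p_t.$$
Sum over $t$ and shift the index. Since $\xi_{N+1}=0$ and $\sum p_t\le1$,
$$\sum\mathbb E(\pi_t-\pi_t^\circ)f_{t+1}\le4+\sum\mathbb E(\pi_t-\pi_t^+)(\xi_t+\xi_t').$$

Let $\sigma_t^2$ be the asymptotic variance form of the kernel of $q_t$. It is $\mathcal H_{t-1}$-measurable, and $\sigma_t^2(g)\le2L_t^2\|g\|_\infty^2$ by (2). Apply Proposition 3 with $a=a_t\triangleq t-t^{3/4}$. We have $1/a_t\le1/t+2t^{-5/4}$ and $\sigma_t^2(\xi_t+\xi_t')\le2\sigma_t^2(\xi_t)+2\sigma_t^2(\xi_t')$. Hence
$$\sum\mathbb E(\pi_t-\pi_t^\circ)f_{t+1}\le4+\sum\Big[a_t\delta_t+\frac{\mathbb E\sigma_t^2(\xi_t)+\mathbb E\sigma_t^2(\xi_t')}{t}+\eta_t\Big].\tag{9}$$

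**Step 3: Summing the variances.** Young's inequality gives $t^{-1}z^{1/4}\le t^{-1/2}z+t^{-7/6}$ for $z\ge0$. Combine this with Proposition 1, Lemma 2 and Jensen's inequality. For every random $g$ with $\|g\|_\infty\le1$, we get
$$t^{-1}\mathbb E|\sigma_{t+1}^2(g)-\sigma_t^2(g)|\le L_t^Ct^{-1}\big(p_t^{1/2}+\delta_t^{1/4}\big)\le\eta_t,$$
$$t^{-1}\mathbb E|\sigma_t^2(g)-\sigma_{Q_t}^2(g)|\le L_t^Ct^{-1}\Gamma_t^{1/4}\le\eta_t.$$
Because $\sigma_t^2$ is $\mathcal H_{t-1}$-measurable, the three terms of (8) are orthogonal for $\mathbb E\sigma_t^2$. Thus
$$\mathbb E\sigma_t^2(\xi_t')+\mathbb E\sigma_t^2(\xi_{t+1})\le\mathbb E\sigma_t^2(f_{t+1}).$$

In (9), pair the term in $\xi_t'$ with the term in $\xi_{t+1}$. The unpaired term in $\xi_{t_0}$ is at most one, since $2L_t^2\le t$ for $t\ge t_0$. The variance terms in (9) therefore total at most
$$1+\sum\eta_t+\mathbb E\sum t^{-1}\sigma_{Q_t}^2(f_{t+1}).$$
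In the last sum, terms with $t<S$ are at most one, and terms with $t\ge T$ vanish. So that sum is at most $S+\mathbf 1\{T\ge S\}v(Q)\log T$. Together with (7), this gives
$$\mathbb EC_T\le\mathbb E\big[T\bar J_{\hat f_T}(Q)+\mathbf 1\{T\ge S\}v(Q)\log T+CS\big]+\sum(a_t\delta_t-\Gamma_t+\eta_t).\tag{10}$$

**Step 4: Absorbing the errors.** Now fix $\varepsilon$ so small that $L_t^C\le t^{1/8}$ for the exponents in $\eta_t$ and in Lemma 2. Put $b_t=a_t+t^{1/8}\le t$. By Lemma 2 and summation by parts, the last sum in (10) is at most
$$t_0\Gamma_{t_0}+\sum_{t_0<t\le N}\big(b_t-b_{t-1}-1+t^{-3/8}\big)\Gamma_t+2\sum t^{9/8}p_t+\sum t^{-25/24}.$$
For $t\ge e^5$, the coefficient of $\Gamma_t$ is at most
$$-\tfrac34t^{-1/4}+\tfrac18(t-1)^{-7/8}+t^{-3/8}<0.$$
Also, $\Gamma_t\ge0$ and $\Gamma_{t_0}\le\log L_{t_0}\le t_0$. The last sum in (10) is thus at most $C\,\mathbb ES^2$.

On $\{T<S\}$, we have $Q=P^*$ and $T\bar J_{\hat f_T}(Q)\le S$. On $\{T\ge S\}$, we apply Proposition 2. Since $B(G)\ge1$ and $S\le e^{CB(G)}$,
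$$\mathbb EC_T\le\mathbb E\big[T\bar J_{\hat f_T}(G)+v(G)\log T+e^{CB(G)}\big].$$
By (5), the hypothesis of Lemma 1 holds with a universal constant. This proves (3). The last assertion of the theorem follows from (2). ∎

## VI. Proof of Theorem 2

Write $V_T=V_T(\rho,K)$. Following $P^*$ gives $V_T\le T$, and a one-point space gives $V_T\ge0$.

### A. The square-root upper bound

We show that $V_T\le CB\sqrt T$. We may assume that $T\ge B^2$. Let $\mathcal N$ be the comparison class, and let $n=\lceil2\tau\rceil$, so that $\rho^n\le1/4$.

**Step 1: A common reference measure.** Let $G\in\mathcal N$ and $\pi=\pi_G$. Write $G^n(x,\cdot)\wedge\pi=a(x,\cdot)\pi$, with $a$ jointly measurable. Then $0\le a\le1$ and $\int a(x,y)\pi(dy)\ge3/4$. Since $ss'\ge s+s'-1$ on $[0,1]^2$,
$$G^{2n}(x,dy)\ge\Big[\int a(x,z)a(z,y)\,\pi(dz)\Big]\pi(dy)\ge\Big[\int a(z,y)\,\pi(dz)-\tfrac14\Big]_+\pi(dy).$$
The last measure has mass at least $1/2$ and does not depend on $x$. Hence $G^{2n}(x,\cdot)=\frac12\zeta+\frac12W(x,\cdot)$ for some law $\zeta$ and kernel $W$. It follows that $\pi=\sum_{k\ge0}2^{-k-1}\zeta W^k$.

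Put $M=(P^*)^{2n}$. The chain rule and data processing give $D(G^{2n}(x,\cdot)\|M(x,\cdot))\le2nK$. Both $\zeta$ and $W(x,\cdot)$ are at most $2G^{2n}(x,\cdot)$, so
$$\tfrac12D(\zeta\|M(x,\cdot))+\tfrac12D(W(x,\cdot)\|M(x,\cdot))\le2nK+\log2.$$
A second use of the chain rule gives $D(\zeta W^k\|\delta_{x_1}M^{k+1})\le(k+1)(4nK+2)$. By convexity,
$$D(\pi_G\|\nu)\le CB\quad\text{for all }G\in\mathcal N,\qquad\text{where }\nu=\sum_{k\ge1}2^{-k}\delta_{x_1}M^k.\tag{11}$$

**Step 2: Choosing mixtures.** Use $J=\lfloor T/n\rfloor$ phases of length $n$, and follow $P^*$ in the remaining rounds. For a finitely supported law $w$ on $\mathcal N$, set
$$\pi_w=\sum_Gw(G)\pi_G,\qquad \ell_j(w)=\sum_Gw(G)\sum_{t\in\text{phase }j}\bar J_{f_t}(G).$$
Let $w_j$ minimize $\Phi_j(w)=\sqrt T\,D(\pi_w\|\nu)+\sum_{i<j}\ell_i(w)$ to within $1/T$. Put $d_j=\|\pi_{w_{j+1}}-\pi_{w_j}\|_1$ and $\Sigma=\sum_{j\le J}d_j$.

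Compare $w_j$ and $w_{j+1}$ with their midpoint. Pinsker's inequality gives
$$\tfrac12\sqrt T\,d_j^2\le\ell_j(w_j)-\ell_j(w_{j+1})+4/T.$$
The control costs telescope, so $\sum_j[\ell_j(w_j)-\ell_j(w_{j+1})]\le n\Sigma+nK$. By Cauchy–Schwarz, $\Sigma^2\le2\sqrt T(\Sigma+K+4)$. Since $K\le\sqrt T$, this yields $\Sigma\le C\sqrt T$.

Moreover, $\ell_j(w_{j+1})\le\inf\Phi_{j+1}-\inf\Phi_j+1/T$. Summing and using (11), we obtain, for every $G\in\mathcal N$,
$$\sum_j\ell_j(w_j)\le T\bar J_{\hat f_T}(G)+CB\sqrt T.\tag{12}$$

**Step 3: Implementing the mixtures.** Let $X$ be the state at the start of phase $j$, and let $e_j=\|\operatorname{Law}(X)-\pi_{w_j}\|_1$. Couple $X$ maximally with $Y\sim\pi_{w_j}$. Draw $G$ from its conditional law given $Y$ under $w_j(G)\pi_G(dy)$, and use $G$ throughout the phase.

Then $G$ has law $w_j$, and the law of $(G,X)$ is within $e_j$ of $w_j(G)\pi_G(dx)$. The phase therefore has expected cost at most $\ell_j(w_j)+n(1+K)e_j$. Applying (1) conditionally on $G$ gives $e_{j+1}\le e_j/4+d_j$, so $\sum_je_j\le C\sqrt T$. By (12) and (5), the regret is at most $CB\sqrt T$.

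To remove the auxiliary randomness, use $P_t(x,\cdot)=\mathbb E[G(x,\cdot)\mid X_t=x]$. This kernel depends only on past costs. It preserves every state law and, by convexity, does not increase the expected control cost.

### B. The logarithmic lower bound

Both lower bounds use the following consequence of (4). If $h+\lambda=f-\log P^*e^{-h}$, then any sequence of kernels satisfies, over any $k$ consecutive rounds,
$$\sum_t\mathbb E(f+D_{P_t})(X_t)=k\lambda+\sum_t\mathbb ED\big(P_t(X_t,\cdot)\|\check P_h(X_t,\cdot)\big)+r,\qquad|r|\le\|h\|_s.\tag{13}$$

Take $\mathsf X=\{-1,1\}$, $P^*(x,y)=(1+\rho xy)/2$ and $f_\theta(x)=(1+\theta x)/2$. The function $h(x)=ux$ satisfies the hypothesis of (13) for $f_\theta$ when
$$\theta=2u-2\operatorname{artanh}(\rho\tanh u).$$
Call the corresponding twisted kernel $G_\theta$. With $z=\tanh u$, its next-state mean from $x$ is $(\rho x-z)/(1-\rho xz)$. Direct calculation then gives
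$$\alpha(G_\theta)=\frac{\rho(1-z^2)}{1-\rho^2z^2}\in[\rho-u^2,\rho],\qquad\frac{d\theta}{du}=2\big(1-\alpha(G_\theta)\big),$$
and shows that the next-state variance is at least $(1-\rho^2)e^{-2|u|}$.

Fix $\epsilon\in(0,1/4]$ and let $w=2\epsilon/\tau^2$. For $|\theta|\le w$, we have $|u|\le\epsilon/\tau$ and $d\theta/du\le2(1+\epsilon)/\tau$. Also $D_{G_\theta}\le2|u|\le K$, so $G_\theta$ belongs to the comparison class. Each row of $G_\theta$ is an exponential family in $u$, whose log-partition function has the next-state variance as its second derivative. Therefore
$$D\big(G_{\theta'}(x,\cdot)\|G_\theta(x,\cdot)\big)\ge\tfrac12e^{-4\epsilon}c_\rho(\theta'-\theta)^2\qquad(|\theta|,|\theta'|\le w).\tag{14}$$

Draw $\theta$ from the squared-cosine density on $[-w,w]$, whose Fisher information is below $10/w^2$. Given $\theta$, draw independent signs $Z_j$ with mean $\theta$. Use the cost $(1+Z_jx)/2$ in rounds $2j-1$ and $2j$.

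The law of $X_t$ depends only on $f_1,\dots,f_{t-2}$, so $X_t$ and $f_t$ are independent given $\theta$. In expectation, we may thus replace $f_t$ by $f_\theta$. By (13), the average regret against $G_\theta$ is at least
$$\sum_{t\le T}\mathbb ED\big(P_t(X_t,\cdot)\|G_\theta(X_t,\cdot)\big)-1.$$

Let $G_{\hat\theta_t}(X_t,\cdot)$ be the law nearest to $P_t(X_t,\cdot)$ among those with $|\hat\theta_t|\le w$. On a two-point space, this projection cannot increase the divergence. The variable $\hat\theta_t$ is a randomized estimator based on at most $t/2$ signs, each with Fisher information at most $1/(1-w^2)$.

The van Trees inequality [18] bounds the mean squared error below by the reciprocal of the sum of the expected sample information and the prior information. Hence $\mathbb E(\hat\theta_t-\theta)^2\ge(1-w^2)/(t/2+10/w^2)$. Using (14) and summing over $t$ gives
$$V_T\ge(1-5\epsilon)c_\rho\log T-C\tau\log(\tau/\epsilon).\tag{15}$$
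For large $T$, take $\epsilon=1/\log T$. Together with Theorem 1, this proves part (a).

### C. The finite-horizon lower bound

Let $\tau\ge2$. Assume first that $B\ge B_0$, a large universal constant, and that $T\ge B^2$. Put
$$d=\lfloor B/10\rfloor,\qquad \mathsf X=\{0,1\}^d,\qquad N=2^d,\qquad P^*(x,y)=(1-N^{-1})\mathbf 1\{x=y\}+N^{-2}.$$

**Step 1: The comparison policies.** Let $a=1/(\tau-1)\le1$. For $i\in\mathsf X$, define $e^{-h_i}=1+aN^2\mathbf 1_{\{i\}}$ and $G_i=\check P_{h_i}$. Then $\|h_i\|_s\le B/4$, and
$$G_i(i,i)\ge1-\frac1N,\qquad G_i(x,i)=\frac{a+N^{-2}}{1+a}\in\Big[\frac1\tau,\frac2\tau\Big]\quad(x\ne i).$$
Hence $\alpha(G_i)\le\rho$. By (4), $D_{G_i}(x)\le(2/\tau)(B/4)\le K$ for $x\ne i$, and $D_{G_i}(i)\le2/N$. So $G_i$ belongs to the comparison class.

Flow balance at $i$ gives $\pi_{G_i}(\mathsf X\setminus\{i\})\le\tau/N$. Consequently,
$$\bar J_f(G_i)\le f(i)+2B/N\qquad(f\in\mathcal F).\tag{16}$$
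The function $g_i=\frac14+h_i+\log P^*e^{-h_i}$ takes values in $[\frac14+\log(1-\frac1N),\ \frac14+\log2]$, so it belongs to $\mathcal F$. It satisfies the hypothesis of (13) with $h_i$ and $\lambda=1/4$. In particular, $\bar J_{g_i}(G_i)=1/4$.

**Step 2: The costs.** Let $n=\lfloor d/4\rfloor$, so that $e^n\le\sqrt N$. Set
$$m=\big\lfloor\min\{T,\sqrt N\}/(nd)\big\rfloor\ge1,\qquad T'=ndm.$$
Split the first $T'$ rounds into blocks of length $n$, and assign $m$ blocks to each coordinate $k\le d$. Throughout such a block, use the cost $f(x)=\mathbf 1\{x_k\ne Z\}$, where $Z$ is a fresh fair bit. Let $i$ minimize $\sum_{t\le T'}f_t(i)$, and use the cost $g_i$ in all later rounds. This environment is oblivious.

**Step 3: The regret.** The state $x$ at the start of a block has $f(x)=1$ with probability $1/2$. In that case, the chain rule and the variational formula for relative entropy bound the agent's expected cost in the block below by
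$$-\log\mathbb E_x^{P^*}e^{-\sum_tf(X_t)}\ge-\log\big(e^{-n}+n/N\big)\ge n(1-N^{-1/2}).$$
Its expected cost up to time $T'$ is thus at least $T'/2-1$. By (13), its later cost is at least $(T-T')/4-B$.

A sum of $m$ fair signs has mean absolute value at least $\sqrt{m/3}$. Optimizing each coordinate separately gives
$$\mathbb E\sum_{t\le T'}f_t(i)\le T'/2-\sqrt{ndT'/12}.$$
By (5) and (16), the average regret against $G_i$ is at least $\sqrt{ndT'/12}-CB$. For large $B_0$, this is at least $c\min\{B\sqrt T,e^{cB}\}$.

**Step 4: All parameter values.** The quantity $V_T$ is nondecreasing in $\rho$ and $K$. If $B_0^2\le T<B^2$, decrease these parameters, keeping $\tau\ge2$ and $K\ge1$, until $B=\sqrt T$. Step 3 then gives $V_T\ge cT$. If $B<B_0$ or $T<B_0^2$, use $V_T\ge0$. In all cases,
$$V_T\ge c\min\{T,B\sqrt T,e^{cB}\}-C.\tag{17}$$

If one of the first two terms attains this minimum, the lower bound in (b) follows. Otherwise, average (17) with (15) for $\epsilon=1/10$. Since $\tau\le B$, half of the exponential term absorbs $C\tau\log(10\tau)$ up to a universal constant, and the lower bound follows again.

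The upper bound in (b) combines $V_T\le T$, Section VI-A and Theorem 1. ∎

## VII. Conclusion and future work

The regret in online KL control can be bounded in terms of the comparison policy alone, on any standard Borel state space. Against $\rho$-contractive policies with a fixed bound on the control cost, its worst-case growth is asymptotic to $\frac{1+\rho}{4(1-\rho)}\log T$.

Three questions remain open. The first is whether an efficient strategy attains this coefficient. The second is the exact constant in the exponent of $e^{\Theta(B)}$. The third is whether one strategy attains all the regimes of Theorem 2(b), since the square-root strategy given here uses $\rho$, $K$ and $T$.

## Appendix

### A. Proof of Proposition 1

Write $\mathcal D=\mathcal D(q'\|q)$, $d=\|q'-q\|_1$ and $e=\|q'-\pi'\otimes P\|_1$. Invariance and (1) give $\|\pi'-\pi\|_1\le e+\alpha(P)\|\pi'-\pi\|_1$. Also, $\|\pi'-\pi\|_1\le d$. For any two $(1-L^{-2})$-contractive kernels, it follows that
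$$d\le(1+L^2)e,\qquad e\le2d.\tag{18}$$

Pinsker's inequality gives $e\le\sqrt{2\mathcal D}$. Moreover,
$$H(\pi',\pi)\le H(\pi'P',\pi'P)+H(\pi'P,\pi P)\le\sqrt{\mathcal D}+\sqrt{\alpha(P)}\,H(\pi',\pi),$$
so $H(\pi',\pi)\le2L^2\sqrt{\mathcal D}$. This proves (a).

The function $z\log z$ is $(1+\log L)$-Lipschitz on $[1/L,L]$. Hence $|I(q')-I(q)|\le(1+\log L)e+d\log L$, which proves (b).

For (c), replace one transition at a time. The laws of $(X_0,X_k)$ under the two stationary chains differ by at most $ke+d\le(2k+1)d$. Each lag-$k$ covariance of $g$ has absolute value at most $4(1-L^{-2})^k$. The two covariances therefore differ by at most
$$C\min\{(k+1)d,\ (1-L^{-2})^k\}\le C\sqrt{(k+1)d}\,(1-L^{-2})^{k/2}.$$
Summing over $k$ proves (c). ∎

### B. Proof of Proposition 2

Write $B=B(G)$ and $\tau=1/(1-\alpha(G))\le B$. Let $g_x$ be the density of $G(x,\cdot)$ with respect to $P^*(x,\cdot)$. Since $z\log z\ge-1$,
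$$\int(\log g_x)_+\,dG(x,\cdot)\le D_G(x)+1\le B/\tau.$$
By Markov's inequality, $G(x,\{g_x>e^{4B}\})\le1/(4\tau)$.

The measure $G(x,\cdot)\wedge G(x',\cdot)$ has mass at least $1/\tau$. After the exceptional sets for $x$ and $x'$ are removed, it retains mass at least $1/(2\tau)$. Hence $P^*(x,\cdot)\wedge P^*(x',\cdot)$ has mass at least $e^{-4B}/(2\tau)\ge1/L$. This is the first claim.

Next we perform one step of policy improvement. Let
$$h=\sum_{k\ge0}\big[G^k(f+D_G)-\bar J_f(G)\big].$$
Then $\|h\|_s\le B$ and $h+\bar J_f(G)=f+D_G+Gh$. The kernel $Q=\check P_h$ has density in $[e^{-B},e^B]$, so $Q\in\mathcal U_L$ and $D_Q\le B$. Apply (4) to both $G$ and $Q$, and integrate against $\pi_Q$. This gives
$$\Delta\triangleq\bar J_f(G)-\bar J_f(Q)=\int D\big(G(x,\cdot)\|Q(x,\cdot)\big)\,\pi_Q(dx)\ge0.$$

By Pinsker's inequality and (18), the flows of $Q$ and $G$ are within $(1+L^2)\sqrt{2\Delta}$ of each other. Proposition 1(c) then gives $v(Q)\le v(G)+L^C\Delta^{1/4}$. Finally,
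$$L^C\Delta^{1/4}\log T-T\Delta\le(L^C\log T)^{4/3}T^{-1/3},$$
and the right side is bounded by a universal power of $L$ for all $T\ge1$. ∎

### C. Proof of Proposition 3

Let $\hat g=\sum_{k\ge0}(P^kg-\pi g)$ and $\psi(x,y)=P\hat g(x)-\hat g(y)$. Then $|\psi|\le4L^2$, and $\psi(x,\cdot)$ has mean zero under $P(x,\cdot)$. Since $\hat g-P\hat g=g-\pi g$, we have $q'\psi=(\pi-\pi')g$. The function $s(x)=\int\psi(x,y)^2P(x,dy)$ satisfies
$$\pi s=\pi\big[\hat g^2-(P\hat g)^2\big]=\sigma_P^2(g).$$

If $a\le4L^2$, the claim holds because its left side is at most $4$. Otherwise, apply the variational formula for relative entropy at each $x$, and use $e^z\le1+z+z^2/2+|z|^3$ for $|z|\le1$. With $\mathcal D=\mathcal D(q'\|q)$,
$$q'\psi\le a\mathcal D+a\int\pi'(dx)\log\int e^{\psi(x,y)/a}P(x,dy)\le a\mathcal D+\frac{\pi's}{2a}+\frac{64L^6}{a^2}.$$
By Proposition 1(a), $(\pi'-\pi)s/(2a)\le L^C\sqrt{\mathcal D}/a\le\mathcal D+L^{2C}/a^2$. ∎

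### D. Proof of Proposition 4

Let $\ell_i=d\pi_i/d\pi-1$. These functions are bounded and centered under $\pi$, and $\sum_iw_i\ell_i=0$. Clip $\ell_i$ to $[-1/(4L^2),1/(4L^2)]$, subtract the $\pi$-mean, and call the result $k_i$.

For $z\ge-1$, we have $\min\{z^2,|z|\}\le6(\sqrt{1+z}-1)^2$. Clipping changes $z$ by at most $4L^2\min\{z^2,|z|\}$, and the square of the clipped value is at most $\min\{z^2,|z|\}$. The Hellinger bound in Proposition 1(a) therefore gives
$$\|k_i\|_s\le\frac1{2L^2},\qquad \pi k_i^2+\pi|k_i-\ell_i|\le L^C\mathcal D(q_i\|q).\tag{19}$$

Let $P^\dagger$ be the time reversal of $P$, so that $(u\pi)P=(P^\dagger u)\pi$. Consider bounded centered functions $u$. By (1), $P$ contracts their span by $\alpha(P)$. Applying (1) to the laws $(1+su)\pi$ and $\pi$ for small $s$ shows that $P^\dagger$ contracts their $L^1(\pi)$ norm by $\alpha(P)$ and their $L^2(\pi)$ norm by $\sqrt{\alpha(P)}$. Neither operator increases any of these three norms. Hence
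$$Z=\sum_{k\ge0}(P^\dagger P)^k$$
has norm at most $L^2$ for the span, and at most $2L^2$ on $L^1(\pi)$ and $L^2(\pi)$.

Define
$$u_i=Zk_i,\qquad\phi_i(x,y)=u_i(y)-Pu_i(x),\qquad P_i^\sharp(x,dy)=(1+\phi_i(x,y))P(x,dy).$$
We have $|\phi_i|\le1/2$, and $\phi_i(x,\cdot)$ has mean zero under $P(x,\cdot)$. So $P_i^\sharp$ is a kernel in $\mathcal U_{2L}$. Moreover,
$$\pi P_i^\sharp=(1+u_i-P^\dagger Pu_i)\pi=(1+k_i)\pi,$$
and the first claim follows from (19).

Let $p$ be the density of $P$ with respect to $P^*$. Using $(1+z)\log(1+z)\le z+z^2$ and $q\phi_i^2\le\pi u_i^2$, we get
$$\pi D_{P_i^\sharp}\le I(q)+\pi u_i^2+q(\phi_i\log p).$$
The quadratic terms average to at most $L^C\delta$ by (19). The linear terms nearly cancel, because $\sum_iw_i\ell_i=0$:
$$\sum_iw_i\,q(\phi_i\log p)\le2(\log L)\,\pi\Big|Z\sum_iw_i(k_i-\ell_i)\Big|\le L^C\delta.$$
If the mixture has a single term, then $\ell_1=0$ and $P_1^\sharp=P$. ∎

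### E. Proof of Lemma 1

Let $m_t$ be the law of $(X_t,X_{t+1})$ under $P^*$. Describe a strategy with $P_t\le2tP^*$ as follows. For each $t$ and each history $(f_1,\dots,f_{t-1})$, record the density $r$ of the law of $(X_t,X_{t+1})$ with respect to $m_t$. Put $\bar r(x)=\int r(x,y)P^*(x,dy)$. These densities satisfy the following constraints:

- $0\le r\le2^tt!$ and $r\le2t\,\bar r$, almost everywhere.
- The first marginal of $rm_t$ equals the second marginal at the preceding history, or $\delta_{x_1}$ if $t=1$.

Conversely, any family satisfying these constraints is realized by $P_t=(r/\bar r)P^*$, with $P_t=P^*$ where $\bar r=0$. By Tychonoff's theorem, the families form a compact convex set in the product of the weak $L^2(m_t)$ topologies.

The expected cost of round $t$ is $\int r\,[f_t(x)+\log(r/\bar r)]\,dm_t$. It is convex in $r$ by the log-sum inequality. It is norm-continuous on uniformly bounded densities, and hence weakly lower semicontinuous. Each scenario therefore defines a closed convex constraint (3).

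If these constraints had no common solution, then by compactness finitely many of them would have none. The largest violation among those finitely many would have a positive minimum. The minimax theorem for a convex lower semicontinuous payoff on a compact convex set [20] would then give a prior on these scenarios under which every such strategy has positive average violation. This contradicts the hypothesis. ∎

### F. Proof of Lemma 2

We have $q_{t+1}^\circ=q_t^\circ$ unless $S=t+1$, and $q_{t+1}-q_t^+=\mathbb E_t(q_{t+1}^\circ-q_t^\circ)$. This gives the first two bounds. Since $L_{t+1}\le2L_t$, Proposition 1(b) then yields
$$\Gamma_t-\delta_t=\mathbb E[I(q_t^\circ)-I(q_t^+)]\ge\Gamma_{t+1}-L_t^Cp_t.\qquad∎$$

### G. Proof of Lemma 3

Put $e_t=\mathbb E\|\mu_{t+1}-\pi_t\|_1$, and decompose
$$\mu_{t+2}-\pi_{t+1}=(\mu_{t+1}-\pi_t)P_{t+1}+(\pi_tP_{t+1}-\pi_t^+)+(\pi_t^+-\pi_{t+1}).$$
We have $\alpha(P_{t+1})\le1-1/(2L_t^2)$. Proposition 4 and Lemma 2 give
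$$e_{t+1}\le\Big(1-\frac1{2L_t^2}\Big)e_t+L_t^C\delta_t+2p_t.$$
Since $\varepsilon\le1/3$ and $L_t\ge4$, we have $L_{t+1}^3/L_t^3\le1+1/t\le1+1/(4L_t^2)$. Consequently,
$$L_{t+1}^3e_{t+1}\le L_t^3e_t-\tfrac14L_te_t+\eta_t.$$
Sum over $t$ and use $L_{t_0}^3e_{t_0}\le2t_0$. ∎
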